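# Exact Decompositionality in Modal Input/Output Conformance Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a quotient operator for **modal-irioco**, the conformance relation of Luthmann, Mennicke and Lochau on Modal Interface Automata with Input Refusals (IR-MIA). Implementations are assumed to be convergent and input-enabled, with mandatory inputs and with refusals determined by the trace. For every system specification $s$ and platform specification $d$, an implementation of the quotient forms a correct system with every implementation of $d$. The converse holds if the unknown component observes all actions and $d$ is *uniform*, a class containing all $\tau$-free deterministic IR-MIA and all implementations. For uniform $d$, it also holds over smaller interfaces, provided that $s$ has unambiguous refusals or the component refuses nothing. The quotient has at most doubly exponential size and may contain $\tau$-loops. Over smaller interfaces, neither can be avoided in general. We also obtain a decidable, necessary and sufficient condition for compositionality of uniform specifications. If shared actions are hidden, an exact quotient need not exist, and the unknown-component problem is undecidable.

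## 1 Introduction

Model-based testing compares a black-box implementation with a specification, most often by Tretmans' relation **ioco** [2]. Component-based systems raise two further questions. *Compositionality* asks whether correct parts form a correct system. *Decompositionality* starts from a system specification $s$ and a platform specification $d$, and asks for a *quotient* against which the missing component can be tested. A quotient is *sound* if every component conforming to it works with the platform. It is *exact* if, in addition, every component that works conforms to it.

For **ioco**, quotients were given by Noroozi et al. [6] and Beneš et al. [7]. However, **ioco** can neither demand a particular output nor require an input to be refused. Luthmann, Mennicke and Lochau [1] added both capabilities in **modal-irioco**, and stated compositionality and decompositionality theorems for it. Their decompositionality theorem [1, Thm. 7] has three limitations.

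- It needs $\tau$-free operands, a deterministic divisor, and a system implementation without optional outputs. The unknown component has to observe every action.
- It gives one implication only, so a failed test does not show that a component is unusable.
- As stated in [1], that implication has a counterexample (Example 1).

We replace the transition-wise quotient of [1] by one based on the trace constraints that IR-MIA can express. Our implementations are the *components* of Definition 2, which may have nondeterminism, $\tau$-steps, optional outputs and refusals. We obtain the following results.

- **Exact decompositionality (Theorem 3).** Our quotient is sound for all $s$ and $d$. With the alphabets of [1], it is exact for every $s$ and every uniform $d$, which includes all divisors admitted in [1]. For uniform $d$ and smaller interfaces, exactness needs a proviso on refusals that cannot be omitted.
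- **Optimality (Theorem 4).** Over smaller interfaces, every exact quotient may need doubly exponentially many states and a $\tau$-cycle. This matches our construction.
- **Exact compositionality (Corollary 1).** For uniform specifications of the parts, we characterize when their implementations always form a correct system. The condition is decidable in polynomial space.
- **Hiding (Theorem 5).** With hidden communication, exact quotients need not exist and solvability is undecidable, already for deterministic operands.

Sect. 2 recalls the testing theory, and Sect. 3 characterizes its expressive power. Sects. 4 and 5 treat compositionality and decompositionality, followed by a case study in Sect. 6 and hiding in Sect. 7. Sect. 8 discusses related work and Sect. 9 concludes. The proofs are in Appendix B and use no theorem of [1].

## 2 Preliminaries

An *IR-MIA* [1] over disjoint finite sets $I$ of inputs and $O$ of outputs has finitely many states, including an initial state and a different *failure state* $\Phi$. Its transitions carry labels from $I\cup O\cup\{\tau\}$ and are either *mandatory* or *optional*. The state $\Phi$ has no outgoing transitions and is entered only by mandatory inputs. A state with an $a$-transition to $\Phi$ *refuses* $a$ and has no other $a$-transition. An IR-MIA is *convergent* if it has no $\tau$-cycle. We do not require this of specifications.

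A state other than $\Phi$ is *may-quiescent* if it has no mandatory output or $\tau$-transition. It is *must-quiescent* if it has no output or $\tau$-transition at all. A state is *may-failure* if it is $\Phi$ or the target of an optional input. For the purpose of traces, may-quiescent states have a $\delta$-loop and may-failure states have a $\varphi$-loop.

We write $p(\sigma)$ for the set $p\ \mathbf{after}_\Diamond\ \sigma$ of states reachable in $p$ with trace $\sigma$, using transitions of either kind and $\tau$-steps anywhere. For a set $S$ of states:

- $\mathit{Out}_\Diamond(S)$ contains the outputs enabled in some state of $S$. It contains $\delta$ if some state of $S$ is may-quiescent, and $\varphi$ if some state of $S$ is may-failure.
- $\mathit{Out}_\Box(S)$ contains the outputs mandatory in some state of $S$. It contains $\delta$ if some state of $S$ is must-quiescent, and $\varphi$ if $\Phi\in S$.

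**Definition 1 (modal-irioco [1]).** For an input-enabled $i$ with the same alphabets as $s$, we have $i\ \mathbf{mioco}\ s$ iff for all traces $\sigma$:

1. $s(\sigma)\neq\emptyset$ implies $\mathit{Out}_\Diamond(i(\sigma))\subseteq \mathit{Out}_\Diamond(s(\sigma))$, and
2. $i(\sigma)\neq\emptyset$ implies $\mathit{Out}_\Box(s(\sigma))\subseteq \mathit{Out}_\Box(i(\sigma))$.

Clause 1 alone is written $i\ \mathbf{ioco}\ s$.

Let $\Sigma=I\cup O\cup\{\delta\}$ and $\Omega=O\cup\{\delta\}$. An IR-MIA $p$ has *unambiguous refusals* if $\varphi\in\mathit{Out}_\Diamond(p(\sigma))$ implies $p(\sigma)=\{\Phi\}$, for all $\sigma\in\Sigma^*$.

**Definition 2 (Component).** A *component* is a convergent IR-MIA with unambiguous refusals in which all input transitions are mandatory and every state other than $\Phi$ has a transition for every input.

We describe a component $y$ by its live traces, its refused traces, and the live traces after which $\omega\in\Omega$ is not mandatory:
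$$L(y)=\{\sigma\in\Sigma^*\mid y(\sigma)\not\subseteq\{\Phi\}\},\qquad B(y)=\{\sigma\in\Sigma^*\mid \Phi\in y(\sigma)\},$$
$$N_\omega(y)=\{\sigma\in L(y)\mid \omega\notin\mathit{Out}_\Box(y(\sigma))\}.$$
The set $L(y)$ is prefix-closed and disjoint from $B(y)$. Every word of $B(y)$ is a word of $L(y)$ followed by an input.

Write $\sigma'\preceq\sigma$ if $\sigma'$ results from $\sigma$ by replacing each $\delta$ with zero or more copies of $\delta$. This is a preorder, and ${\uparrow}$ and ${\downarrow}$ denote its upward and downward closures. We use two elementary facts.

- **(F1)** If $\sigma'\preceq\sigma$, then $p(\sigma)\subseteq p(\sigma')$, because $\delta$-steps are loops. Hence $L(y)$ and $B(y)$ are downward closed.
- **(F2)** If $\sigma\in L(y)$, then $\sigma\omega\in L(y)$ for some $\omega\in\Omega$. Indeed, by convergence some state of $y(\sigma)$ has no $\tau$-step.

**Definition 3 (Parallel Composition).** Let $x$ and $c$ be components with disjoint outputs. The outputs of $x\parallel c$ are those of both operands, and all their other actions are inputs. Its states are $\Phi$ and the pairs of non-failure states. Shared actions synchronize and are mandatory iff both transitions are. All other steps interleave. An input of $x\parallel c$ leads to $\Phi$ if an operand refuses it.

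A pair is *illegal* if one operand offers an output that the other refuses. The composition is *defined* if no illegal pair is reachable.

This is the multicast composition of [1] in the case where no pruning is needed. We count a reachable illegal pair of implementations as a fault, since pruning would conceal it and can destroy input-enabledness.

## 3 Modal Input/Output Conformance as Trace Contracts

We first separate what a specification demands from the automaton expressing the demand.

**Definition 4 (Contract).** A *contract* $C=(X,Y,(R_\omega)_{\omega\in\Omega})$ consists of regular subsets of $\Sigma^*$. A component $y$ *satisfies* it, written $y\models C$, if
$$L(y)\cap X=\emptyset,\qquad B(y)\cap Y=\emptyset,\qquad N_\omega(y)\cap R_\omega=\emptyset\quad\text{for all }\omega\in\Omega.$$
Its *closure* is $C^\circ=(X,\ Y\cup\bigcup_\omega{\downarrow}R_\omega,\ ({\downarrow}R_\omega)_\omega)$. It is *closed* if $C=C^\circ$.

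Thus $X$ forbids behaviors, $Y$ forbids refusals, and $R_\omega$ demands $\omega$. An IR-MIA $s$ induces the contract $C_s$ with
$$\begin{aligned}
X_s&=\{\sigma\mid\Phi\in s(\sigma)\}\cup\{\sigma\omega\mid\omega\in\Omega,\ s(\sigma)\neq\emptyset=s(\sigma\omega)\},\\
Y_s&=\{\sigma\mid s(\sigma)\neq\emptyset\text{ and }(\varphi\notin\mathit{Out}_\Diamond(s(\sigma))\text{ or }\mathit{Out}_\Box(s(\sigma))\not\subseteq\{\varphi\})\},\\
R_{s,\omega}&=\{\sigma\mid\omega\in\mathit{Out}_\Box(s(\sigma))\}.
\end{aligned}$$

**Lemma 1.** *The contract $C_s$ is closed. For every component $y$, we have $y\ \mathbf{mioco}\ s$ iff $y\models C_s$.*

Conversely, every closed contract can be expressed by an IR-MIA.

**Theorem 1 (Realization).** *Let $C$ be given by nondeterministic finite automata (NFA) with $k$ states in total. One can compute an IR-MIA $q$ with $2^{O(k^2)}$ states such that, for every component $y$, we have $y\ \mathbf{mioco}\ q$ iff $y\models C^\circ$.*

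The difficulty is that an IR-MIA cannot treat $\delta$ as an ordinary label. Whatever it allows or demands after quiescence, it also allows or demands without that observation. Moreover, a contract may demand something that it forbids, whereas a mandatory transition is always allowed.

## 4 Compositionality

We write $\sigma_x$ for the projection of $\sigma$ onto the actions of $x$ together with $\delta$. We put $N_\omega(x)=\emptyset$ if $\omega$ is neither $\delta$ nor an output of $x$.

**Lemma 2 (Traces of a Composition).** *Let $x,c$ be components with disjoint outputs, and let $L=\{\sigma\mid\sigma_x\in L(x),\ \sigma_c\in L(c)\}$.*

1. *The composition $x\parallel c$ is undefined iff there are $\sigma\in L$ and an output $o$ of $x$ with $\sigma_xo\in L(x)$ and $\sigma_co\in B(c)$, or the same holds with $x$ and $c$ exchanged.*
2. *If $x\parallel c$ is defined, it is a component with $L(x\parallel c)=L$. With $I$ denoting its inputs,*
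$$\begin{aligned}
B(x\parallel c)&=\{\sigma a\mid\sigma\in L,\ a\in I,\ (\sigma_xa\in B(x)\text{ or }\sigma_ca\in B(c))\},\\
N_\omega(x\parallel c)&=\{\sigma\in L\mid\sigma_x\in N_\omega(x)\text{ or }\sigma_c\in N_\omega(c)\}.
\end{aligned}$$

Next, we bound what the implementations of a specification can do.

**Definition 5 (Envelope).** The *envelope* of an IR-MIA $d$ over $(I_d,O_d)$ consists of
$$L_d=\{\sigma\mid\text{no prefix of }\sigma\text{ is in }X_d\},\qquad B_d=(L_d\cdot I_d)\setminus Y_d,\qquad N_{d,\omega}=L_d\setminus R_{d,\omega}.$$
If $O_d=\emptyset$, we put $N_{d,\delta}=\emptyset$ instead.

**Definition 6 (Uniform IR-MIA).** A state $r$ is *tolerant* if it is may-failure and $\mathit{Out}_\Box(\{r\})\subseteq\{\varphi\}$. A convergent IR-MIA is *uniform* if any two states reached by the same trace agree on whether they are $\Phi$, on whether they are tolerant, and on the inputs for which they have transitions.

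Every $\tau$-free deterministic IR-MIA is uniform, and so is every component. Uniform IR-MIA may combine nondeterminism with unspecified and optional inputs.

**Lemma 3.** *If a component $c$ conforms to $d$, then $L(c)\subseteq L_d$, $B(c)\subseteq B_d$ and $N_\omega(c)\subseteq N_{d,\omega}$. If $d$ is uniform, each inclusion becomes an equality after taking the union over all such $c$. If $d$ is a component, equality holds for $c=d$.*

Now let $s$ be an IR-MIA over $(I,O)$, and let $d$ satisfy $I_d\subseteq I\cup O$ and $O_d\subseteq O$. The unknown component $x$ has outputs $O_x=O\setminus O_d$. Its *interface* is any input set $I_x$ with
$$I\setminus I_d\subseteq I_x\subseteq I\cup O_d.$$
The interface is *full* if $I_x=I\cup O_d$, which is the choice made in [1]. We say that $x$ *solves* $(s,d)$ if, for every component $c\ \mathbf{mioco}\ d$, the composition $x\parallel c$ is defined and $x\parallel c\ \mathbf{mioco}\ s$.

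**Definition 7 (Residual Contract).** The contract $C(s,d)=(X,Y,(R_\omega)_\omega)$ over $(I_x,O_x)$ consists of the least sets obeying the following rules, for all $\sigma\in\Sigma^*$ with $\sigma_d\in L_d$.

| Rule | Conclusion | Condition |
|---|---|---|
| (X1) | $\sigma_x\in X$ | $\sigma\in X_s$ |
| (X2) | $\sigma_x\in X$ | $\sigma\in R_{s,\omega}$ and $\sigma_d\in N_{d,\omega}$, where $\omega\in O_d\cup\{\delta\}$ |
| (X3) | $\sigma_x\in X$ | $\sigma a\in Y_s$ and $\sigma_da\in B_d$, where $a\in I\cap I_d$ |
| (X4) | $\sigma_xo\in X$ | $\sigma_do\in B_d$, where $o\in O_x\cap I_d$ |
| (Y1) | $\sigma_xa\in Y$ | $\sigma_da\in L_d$, where $a\in I_x\cap O_d$ |
| (Y2) | $\sigma_xa\in Y$ | $\sigma a\in Y_s$, where $a\in I_x\cap I$ |
| (R) | $\sigma_x\in R_\omega$ | $\sigma\in R_{s,\omega}$, where $\omega\in O_x\cup\{\delta\}$ |

Rules (X1), (Y2) and (R) pass the demands of $s$ on to $x$. Rules (X2) and (X3) keep $x$ away from situations in which the platform may violate $s$. Rules (X4) and (Y1) exclude illegal pairs.

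**Theorem 2.** *Every component $x\models C(s,d)$ solves $(s,d)$. If $d$ is uniform, the converse holds. If $d$ is a component, both conditions hold iff $x\parallel d$ is defined and conforms to $s$.*

**Corollary 1 (Exact Compositionality).** *Let $s_1,s_2$ be uniform IR-MIA with disjoint outputs. Let $s$ be any IR-MIA over the alphabets of their composition, and let $C(s,s_2)=(X,Y,(R_\omega)_\omega)$ be formed over the alphabets of $s_1$. The following are equivalent, and decidable in polynomial space.*

1. *For all components $i_1\ \mathbf{mioco}\ s_1$ and $i_2\ \mathbf{mioco}\ s_2$, the composition $i_1\parallel i_2$ is defined and conforms to $s$.*
2. *The sets $L_{s_1}\cap X$, $B_{s_1}\cap Y$ and all $N_{s_1,\omega}\cap R_\omega$ are empty.*

## 5 Decompositionality

Let $/\!/_\Phi$ denote the quotient of [1, Defs. 13, 14]. Theorem 7 of [1] derives $i\ \mathbf{mioco}\ s$ from $c_i\ \mathbf{mioco}\ c_s$ and $i/\!/_\Phi c_i\ \mathbf{mioco}\ s/\!/_\Phi c_s$. That operator, however, overlooks platform outputs which $s$ forbids.

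**Example 1.** Let each automaton have one non-failure state and only mandatory loops. Over $I=\{a\}$ and $O=\{o\}$, let $s$ loop on $a$, and let $i$ loop on $a$ and $o$. Let $c_i=c_s$ have no inputs and loop on the output $o$.

No state is pruned from either quotient, and both have inputs $a,o$ and no outputs. The quotient $i/\!/_\Phi c_i$ loops on both inputs, while $s/\!/_\Phi c_s$ loops on $a$ only. So the former conforms to the latter, and all hypotheses of [1, Thm. 7] hold. Yet $i$ outputs $o$, which $s$ forbids.

**Definition 8 (Quotient).** The *quotient* $s/\!/d$ is the IR-MIA that Theorem 1 constructs from $C(s,d)$.

Our main theorem refers directly to the component $x$ under test, in place of a quotient of the system implementation.

**Theorem 3 (Exact Decompositionality of modal-irioco).** *Let $s,d$ be IR-MIA with alphabets as in Sect. 4, having $\ell$ states and actions in total. For every interface, $s/\!/d$ is computable and has at most $2^{2^{O(\ell)}}$ states. For every component $x$:*

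1. *If $x\ \mathbf{mioco}\ s/\!/d$, then $x$ solves $(s,d)$.*
2. *Suppose that $d$ is uniform and that at least one of the following holds: the interface is full, $s$ has unambiguous refusals, or $B(x)=\emptyset$. Then*
$$x\ \mathbf{mioco}\ s/\!/d\iff x\text{ solves }(s,d).$$

Without the three alternatives in Part 2, no exact quotient need exist.

**Example 2.** Let $I=\{a,b\}$, $O=O_x=\{o,u\}$ and $I_x=\{a\}$. Let $d$ have the single action $b$, with a mandatory loop. In $s$, an optional $a$ leads to a state with optional loops on $o$ and $u$. From there, a mandatory $b$ leads to a state with a mandatory $o$-loop and an optional $u$-loop. Consider three initially quiescent components.

- $x_1$ refuses $a$.
- $x_2$ accepts $a$ and from then on always has mandatory transitions for $a,o,u$.
- $x_3$ is like $x_2$, except that $o$ is optional immediately after the first $a$.

Then $x_1$ and $x_2$ are solutions, while $x_3\parallel d$ violates Clause 2 after $ab$. An IR-MIA accepting $x_1$ cannot demand $o$ after any $\delta^ja$. If it also accepts $x_2$, it therefore accepts $x_3$.

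Neither the size of our quotient nor its use of $\tau$-loops can be avoided in general.

**Theorem 4 (Optimality).** *There are fixed alphabets, a fixed component $d$, and convergent IR-MIA $s_n$ with $O(n)$ states and no inputs, such that the following holds for the interface $I_x=\emptyset$. If the components conforming to an IR-MIA $q$ are exactly the solutions of $(s_n,d)$, then $q$ has at least $2^{2^n}$ states and contains a cycle of mandatory $\tau$-transitions.*

Since $s_n$ has no inputs, these instances fall under Theorem 3(2).

## 6 Case Study

Consider a vending machine with input *coin* and outputs *coffee*, *refund* and *alarm*. Its specification $s$ initially waits for a mandatory *coin*. It then has a mandatory *coffee* and optional outputs *refund* and *alarm*. All three lead to a state with optional loops on every output.

The platform $d$ is an unreliable brewing unit whose transitions are all mandatory. On the first *coin*, it nondeterministically either prepares to output one *coffee* or jams. It ignores further coins. The quotient of [1] does not apply, because $d$ is nondeterministic. Theorem 3(2) applies with the full interface, because $d$ is a component.

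A jammed unit is quiescent, which $s$ forbids after *coin*. Rule (X1) therefore forbids the trace $\mathit{coin}\cdot\delta$ to the unknown controller. A controller that answers the first coin with one mandatory *refund* and ignores other inputs is a solution. So is one that answers with a mandatory *alarm*. If both outputs are optional, the controller is may-quiescent and is not a solution.

The quotient thus has to demand some output without demanding a particular one. It does so by a state with optional outputs and a mandatory $\tau$-loop.

## 7 Hiding

Let $x$ and $c$ share no inputs and no outputs. Their composition with hiding, $x\mid c$, results from $x\parallel c$ by relabeling shared actions as $\tau$ and removing them from the alphabet. It may have $\tau$-cycles, but Definition 1 still applies. We assume alphabets for $x$ such that $x\mid c$ has the alphabets of $s$. A component is *plain* if all its transitions are mandatory and it refuses nothing.

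**Theorem 5 (Decompositionality with Hiding).**

1. *Given an IR-MIA $s$ and a plain $c$, it is decidable whether some plain $x$ satisfies $x\mid c\ \mathbf{ioco}\ s$, with $\tau$-cycles permitted in $x\mid c$. If so, one can compute a plain $x^*$ such that, for all plain $x$, we have $x\mid c\ \mathbf{ioco}\ s$ iff $x\ \mathbf{ioco}\ x^*$.*
2. *There are $s$ and a plain $c$, both $\tau$-free and deterministic, such that no IR-MIA $q$ satisfies $x\ \mathbf{mioco}\ q\iff x\mid c\ \mathbf{mioco}\ s$ for all plain $x$.*
3. *There is a fixed $\tau$-free deterministic $s$ with two non-failure states for which the following is undecidable. Given a $\tau$-free deterministic plain $c$, is there a component $x$ such that $x\mid c$ is defined and $x\mid c\ \mathbf{mioco}\ s$? This remains undecidable if $x$ has to be plain and $x\mid c$ convergent.*

The obstacle is Clause 2. Under hiding, it asks that *some* hidden history behind a visible trace offers a mandatory output. This links histories of $x$ that are otherwise unrelated.

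## 8 Related Work

We discuss quotients, compositional testing, and the techniques we build on.

Concerning *quotients for ioco*, the closest work is that of Beneš et al. [7], who provide merge and quotient operators for systems with different alphabets. Their theory has neither mandatory outputs nor refusals. Noroozi et al. [6] hide the interface and give sufficient conditions for sound and exact quotients. For finite plain components, Theorem 5(1) shows that the existence of a solution already suffices.

Concerning *modal interface theories*, Bujtor et al. [8] construct a quotient for deterministic divisors, which [1] adapts. It inverts composition with respect to modal refinement, a relation that on IR-MIA is incomparable with **modal-irioco** [1]. Our comparisons and Example 1 refer to the report [1]. We have not checked them against the later journal version [17].

Concerning *compositional testing*, van der Bijl et al. [3] assume input-enabled specifications, and Daca et al. [4] modify the operators. Van Cuyck et al. [5] give a sufficient condition, mutual acceptance, for the variant **uioco**. Corollary 1 gives a necessary and sufficient condition in the modal setting, for uniform specifications.

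Concerning *techniques*, solving language inequations by projection and complementation is classical [11]. Passing from suspension automata back to transition systems is due to Willemse [9]. Janssen and Tretmans [10] study the effect of deleting quiescence on **ioco** specifications. Theorem 1 extends this line of work to obligations and refusals, and the pruning in Theorem 5(1) is of the kind used in [7, 10]. Lemma 3 uses demonic completion [12], and Theorem 4 uses a fooling set [13]. Theorem 5(3) combines the regular encoding of machine steps [16] with incomparable observations, a known source of undecidability [14, 15].

## 9 Conclusion

We gave a quotient for **modal-irioco** that is sound for all specifications and, under the hypotheses of Theorem 3(2), exact. Its doubly exponential size is optimal over arbitrary interfaces, and exactness does not extend to hiding.

Several questions remain open: exactness for non-uniform divisors, the optimal size for the full interface, and whether the existence of a solution is decidable without hiding. Implementations with optional inputs or ambiguous refusals are not covered.

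## References

1. L. Luthmann, S. Mennicke, M. Lochau. Compositionality, decompositionality and refinement in input/output conformance testing – technical report. arXiv:1606.09035, 2016.
2. J. Tretmans. Test generation with inputs, outputs and repetitive quiescence. *Software – Concepts and Tools* 17(3), 1996.
3. M. van der Bijl, A. Rensink, J. Tretmans. Compositional testing with ioco. FATES 2003.
4. P. Daca, T. A. Henzinger, W. Krenn, D. Ničković. Compositional specifications for ioco testing. ICST 2014.
5. G. van Cuyck, L. van Arragon, J. Tretmans. Compositionality in model-based testing. arXiv:2307.03701, 2023.
6. N. Noroozi, M. R. Mousavi, T. A. C. Willemse. Decomposability in input output conformance testing. EPTCS 111, 2013.
7. N. Beneš, P. Daca, T. A. Henzinger, J. Křetínský, D. Ničković. Complete composition operators for ioco-testing theory. CBSE 2015.
8. F. Bujtor, S. Fendrich, G. Lüttgen, W. Vogler. Nondeterministic modal interfaces. SOFSEM 2015.
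9. T. A. C. Willemse. Heuristics for ioco-based test-based modelling. FMICS 2006.
10. R. Janssen, J. Tretmans. Matching implementations to specifications: the corner cases of ioco. SAC 2019.
11. T. Villa et al. *The Unknown Component Problem*. Springer, 2012.
12. R. De Nicola, R. Segala. A process algebraic view of input/output automata. *Theoretical Computer Science* 138, 1995.
13. J.-C. Birget. Intersection and union of regular languages and state complexity. *Information Processing Letters* 43, 1992.
14. A. Pnueli, R. Rosner. Distributed reactive systems are hard to synthesize. FOCS 1990.
15. S. Miao, J. Komenda, T. Masopust, Y. Ji. Supervisory control under partial observation: where observation consistency becomes decidable. arXiv:2609.27899, 2026.
16. A. Bouajjani, B. Jonsson, M. Nilsson, T. Touili. Regular model checking. CAV 2000.
17. L. Luthmann, S. Mennicke, M. Lochau. Unifying modal interface theories and compositional input/output conformance testing. *Science of Computer Programming* 172, 2019.

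## Appendix A: Overview of the Quotient Results

| Setting | Sound quotient | Exact quotient |
|---|---|---|
| **mioco**, full interface | all $s,d$ | if $d$ is uniform |
| **mioco**, smaller interface | all $s,d$ | if $d$ is uniform, and $s$ has unambiguous refusals or $x$ refuses nothing |
| **ioco** with hiding, plain components | if a solution exists | if a solution exists |
| **mioco** with hiding | not constructed here | need not exist |

## Appendix B: Proofs

### B.1 Proof of Lemma 1

The subset construction shows that the sets of $C_s$ are regular. Each $R_{s,\omega}$ is downward closed by (F1) and is contained in $Y_s$ by definition. So $C_s$ is closed.

The traces of $y$ are the words of $L(y)\cup B(y)\varphi^*$, and both clauses of Definition 1 are trivial on other words.

For $\sigma\in L(y)$, we have $\mathit{Out}_\Diamond(y(\sigma))=\{\omega\in\Omega\mid\sigma\omega\in L(y)\}$ and $\varphi\notin\mathit{Out}_\Box(y(\sigma))$. On these traces, Clause 1 says that $L(y)$ avoids the second part of $X_s$. Clause 2 says that $L(y)$ avoids the first part and that each $N_\omega(y)$ avoids $R_{s,\omega}$.

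For $\sigma\in B(y)$, both output sets of $y(\sigma)$ equal $\{\varphi\}$. The two clauses at $\sigma$ thus say that $\sigma\notin Y_s$. They imply the clauses at $\sigma\varphi^j$ for $j\geq1$, because $s(\sigma\varphi^j)$ is a subset of $s(\sigma)$ that is empty or contains a may-failure state. ∎

### B.2 Proof of Theorem 1

The operations ${\uparrow}$ and ${\downarrow}$ enlarge an NFA at most linearly. For ${\uparrow}$, let the letter $\delta$ follow any path labeled in $\delta^*$. For ${\downarrow}$, replace each $\delta$-edge into a state $z$ by silent edges through a copy of $z$ carrying only a $\delta$-loop. We may therefore assume that $C$ is closed.

**Admissible traces.** Put
$$U={\uparrow}(X\Sigma^*),\qquad X'=\{\sigma\in R_\delta\mid\sigma\delta\in U\},\qquad G=\Sigma^*\setminus{\uparrow}\big((X\cup X')\Sigma^*\big).$$
The set $G$ is prefix-closed and downward closed. We claim that
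$$\sigma\in G\cap R_\delta\ \Longrightarrow\ \sigma\delta\in G.\tag{1}$$
Otherwise, some word below $\sigma\delta$ has a prefix in $X\cup X'$. Since $\sigma\in G$, this prefix has the form $\sigma'\delta^j$ with $\sigma'\preceq\sigma$ and $j\geq1$. If it lies in $X$, then $\sigma\delta\in U$. If it lies in $X'$, then $\sigma'\delta^{j+1}\in U$, and again $\sigma\delta\in U$. In both cases $\sigma\in X'$, contradicting $\sigma\in G$.

**Construction.** The set $X'$ has an NFA with $O(k^2)$ states. So there is a deterministic automaton with $2^{O(k^2)}$ states whose state $[\sigma]$ after $\sigma$ determines membership in $G$, in ${\uparrow}Y$ and in each $R_\omega$.

The IR-MIA $q$ has a *hub* for each state $[\sigma]$ with $\sigma\in G$, and a *gate* for each hub with $\sigma\delta\in G$. It also has states $\mathbf 0,\bot,\Psi$ and an unreachable $\Phi$. It starts in $[\epsilon]$ if $\epsilon\in G$, and in $\bot$ otherwise. All hubs, $\bot$ and $\Psi$ have a mandatory $\tau$-loop. The remaining transitions are as follows, for each hub $[\sigma]$.

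- Let $o\in O$. If $\sigma o\in G$, there is an $o$-transition to $[\sigma o]$, which is mandatory iff $\sigma\in R_o$. If $\sigma o\notin G$ and $\sigma\in R_o$, there is a mandatory $o$-transition to $\bot$.
- Let $a\in I$. There is a mandatory $a$-transition to $[\sigma a]$ if $\sigma a\in G$, and to $\bot$ otherwise. If $\sigma a\notin{\uparrow}Y$, there is also an optional $a$-transition to $\Psi$.
- If $\sigma\delta\in G$, an optional $\tau$ leads to the gate, and another leads from the gate to $[\sigma\delta]$.
- If $\sigma\in R_\delta$, an optional $\tau$ leads to $\mathbf 0$.

The may-quiescent states are the gates and $\mathbf 0$. Only $\mathbf 0$ is must-quiescent, and the only may-failure state that can be reached is $\Psi$. If $\sigma\in G$, then $[\sigma]\in q(\sigma)$.

Induction on a run with trace $\sigma\in\Sigma^*$ shows the following.

- If it ends in a hub, that hub is $[\rho]$ for some $\rho\in G$ with $\sigma\preceq\rho$.
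- If it ends in a gate or in $\mathbf 0$, that state was entered from a hub $[\rho]$, where $\sigma=\sigma'\delta^j$, $\sigma'\preceq\rho$ and $\rho\delta\in G$. For $\mathbf 0$, we have $\rho\in R_\delta$, and $\rho\delta\in G$ follows from (1).
- If it ends in $\Psi$, then $\sigma\preceq\rho a$ for some $\rho a\notin{\uparrow}Y$.

Since $G$ and the $R_\omega$ are downward closed, we obtain three consequences.

- **(a)** If $\sigma\notin G$, then $q(\sigma)\subseteq\{\bot,\Psi\}$.
- **(b)** If an output $o$ is in $\mathit{Out}_\Box(q(\sigma))$, then $\sigma\in R_o$. If $\delta\in\mathit{Out}_\Box(q(\sigma))$, then $\sigma\in R_\delta\,\delta^*$.
- **(c)** If $\Psi\in q(\sigma)$, then $\sigma\notin Y$.

**Satisfaction implies conformance.** Let $y\models C$. Being prefix-closed and downward closed, $L(y)$ avoids $U$. It also avoids $X'$: for $\sigma\in L(y)\cap R_\delta$, the set $y(\sigma)$ contains a must-quiescent state, so $\sigma\delta\in L(y)$. Hence $L(y)\subseteq G$, and therefore $L(y)$ avoids $X_q$.

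By (b), $N_\omega(y)$ avoids $R_{q,\omega}$. For $\omega=\delta$, this uses that a must-quiescent state survives further $\delta$-steps.

Finally, let $\sigma a\in B(y)$. Then $\sigma\in G$, and $\sigma a\notin{\uparrow}Y$ by (F1). Thus $\Psi\in q(\sigma a)$. By (b) and $R_\omega\subseteq Y$, the set $\mathit{Out}_\Box(q(\sigma a))$ is empty. So $\sigma a\notin Y_q$, and Lemma 1 gives $y\ \mathbf{mioco}\ q$.

**Conformance implies satisfaction.** Let $y\ \mathbf{mioco}\ q$, and suppose that $\sigma$ is a shortest word in $L(y)\setminus G$. If $\sigma$ is empty or ends in an input, then $\bot\in q(\sigma)$. If it ends in a letter of $\Omega$, then $q(\sigma)\neq\emptyset$ by Clause 1. In either case, (a) gives $\mathit{Out}_\Diamond(q(\sigma))\subseteq\{\varphi\}$, which contradicts Clause 1 and (F2). Hence $L(y)\subseteq G$, and $L(y)$ avoids $X$.

If $\sigma a\in B(y)$, then $\sigma\in G$ and so $q(\sigma a)\neq\emptyset$. Clause 1 forces $\Psi\in q(\sigma a)$, and (c) gives $\sigma a\notin Y$.

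If $\sigma\in L(y)\cap R_\omega$, the hub $[\sigma]$ or its successor $\mathbf 0$ shows that $\omega\in\mathit{Out}_\Box(q(\sigma))$. Clause 2 then gives $\sigma\notin N_\omega(y)$. ∎

### B.3 Proof of Lemma 2

Let $P_\sigma=(x(\sigma_x)\setminus\{\Phi\})\times(c(\sigma_c)\setminus\{\Phi\})$. For $\delta$-free $\sigma$, the pairs reached by $\sigma$ are exactly those of $P_\sigma$. Indeed, a joint run projects to two runs, and two runs avoiding $\Phi$ merge into a joint run. By (F1), the word $\sigma$ in Part 1 can be taken $\delta$-free. This proves Part 1.

Suppose the composition is defined. In a reachable pair, every output offered by one operand is either unshared or accepted by a mandatory transition of the other. It therefore keeps its modality. In particular, a reachable pair is may-quiescent iff both its states are, and likewise for must-quiescence.

By induction, $P_\sigma$ is then the set of pairs reached by $\sigma$ for all $\sigma\in\Sigma^*$. The three formulas follow. Convergence and the conditions on inputs are inherited from the operands. A word of $B(x\parallel c)$ has a refused projection and so is not in $L$. Thus refusals are unambiguous. ∎

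### B.4 Proof of Lemma 3

The inclusions follow from Lemma 1 and the prefix-closure of $L(c)$. If $O_d=\emptyset$, convergence gives $N_\delta(c)=\emptyset$.

Let $d$ be uniform. Form $\hat d$ by making all input transitions mandatory and directing every missing input of a non-failure state to a new state $\chi$. Give $\chi$ mandatory input loops and optional output loops. All states of $d(\sigma)$ specify the same inputs. So, by induction on $\sigma$, either

- $\hat d(\sigma)=d(\sigma)$, or
- $\hat d(\sigma)=\{\chi\}$ and $d(\sigma)=\emptyset$.

In the first case, the two automata also have the same outputs and quiescent states after $\sigma$. A one-letter extension of a live trace then fails to be live exactly when it belongs to $X_d$. In the second case, all extensions are live and none belongs to $X_d$. Hence $L(\hat d)=L_d$.

The automaton $\hat d$ is a component, because the states of $d(\sigma)$ agree on being $\Phi$. The state $\chi$ has no mandatory output and is must-quiescent only if $O_d=\emptyset$. So $N_\omega(\hat d)=N_{d,\omega}$. For $\sigma\in B(\hat d)$ we have $d(\sigma)=\{\Phi\}$, and thus $\sigma\notin Y_d$. By Lemma 1, $\hat d$ conforms to $d$. This settles $L_d$ and $N_{d,\omega}$.

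Now let $\sigma a\in B_d$, and let $u$ be its *skeleton*, obtained by deleting every $\delta$. We claim that no word $\rho$ with skeleton $u$ lies in $Y_d$. By (F1), $d(\rho)\subseteq d(u)$.

- If $d(\sigma a)=\emptyset$, then $\hat d(\sigma a)=\{\chi\}$, since $\sigma$ is live in $\hat d$. Thus $\chi\in\hat d(u)$ and $d(u)=\emptyset$, so $\rho\notin Y_d$.
- Otherwise, $\sigma a\notin Y_d$ shows that $d(\sigma a)$ contains a tolerant state. By uniformity, all states of $d(u)$ are tolerant, so $\rho\notin Y_d$.

Equip $\hat d$ with a finite counter recording which prefix of $u$ the actions so far form, or that they have deviated from $u$. Let the resulting automaton $c$ refuse the input that would complete $u$. It is a component with $L(c)\subseteq L(\hat d)$ and $N_\omega(c)\subseteq N_\omega(\hat d)$. Every word of $B(c)\setminus B(\hat d)$ has skeleton $u$. Hence $c$ conforms to $d$, and $\sigma a\in B(c)$.

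If $d$ is a component, then $\chi$ is unreachable, so $L_d=L(d)$ and $N_{d,\omega}=N_\omega(d)$. For $\sigma a\in B_d$, the set $d(\sigma a)$ is nonempty and admits $\varphi$, so it equals $\{\Phi\}$. Thus $B_d=B(d)$. ∎

### B.5 Proof of Theorem 2 and Corollary 1

For a component $c$ over the alphabets of $d$, let $C[c]$ be given by Definition 7 with $L(c),B(c),N_\omega(c)$ in place of the envelope.

By Lemma 2(1), $x$ respects the constraints from (X4) and (Y1) iff $x\parallel c$ is defined. In that case, Lemma 2(2) shows that $x$ respects the constraints from

- (X1) iff $L(x\parallel c)$ avoids $X_s$,
- (X3) and (Y2) iff $B(x\parallel c)$ avoids $Y_s$, and
- (X2) and (R) iff each $N_\omega(x\parallel c)$ avoids $R_{s,\omega}$.

By Lemma 1, $x\models C[c]$ iff $x\parallel c$ is defined and conforms to $s$.

Each rule depends on the platform through a single membership in its $L$, $B$ or $N_\omega$, since the additional memberships in the table already imply that $\sigma_d$ is live. By Lemma 3, each set of $C(s,d)$ therefore contains the union of the corresponding sets of $C[c]$ over all $c\ \mathbf{mioco}\ d$. Equality holds for uniform $d$, and $C(s,d)=C[d]$ if $d$ is a component. This proves Theorem 2.

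In Corollary 1, Theorem 2 shows that Condition 1 holds iff every component conforming to $s_1$ satisfies $C(s,s_2)$. By Lemma 3 applied to $s_1$, this is Condition 2.

For the complexity, consider a deterministic automaton reading $\sigma$. It stores $s(\sigma)$, $d(\sigma_d)$, and two flags for $\sigma\in X_s$ and $\sigma_d\in L_d$. These data decide all conditions in Definition 7. Erase the actions unknown to $x$, and append a final letter where a rule requires it. This gives NFA for $C(s,d)$ with $2^{O(\ell)}$ states in total, where $\ell$ counts the states and actions of $s$ and $d$.

The envelope of $s_1$ has automata of the same kind. All their states have polynomial-size descriptions, and transitions are computable in polynomial time. Emptiness of the intersections is thus decidable in polynomial space by Savitch's theorem. ∎

### B.6 Proof of Theorem 3

Write $C=C(s,d)$. The size bound follows from Theorem 1 and the automata in B.5. If $x\ \mathbf{mioco}\ s/\!/d$, then $x\models C^\circ$ and hence $x\models C$. Theorem 2 gives Part 1.

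For Part 2, let $x$ solve $(s,d)$, so that $x\models C$ by Theorem 2. To obtain $x\models C^\circ$, it suffices to show that each $R_\omega$ is downward closed and disjoint from $B(x)$.

Let $\sigma\in R_{s,\omega}$ with $\sigma_d\in L_d$. Projections retain every $\delta$, so any word below $\sigma_x$ equals $\sigma'_x$ for some $\sigma'\preceq\sigma$. The sets $R_{s,\omega}$ and $L_d$ are downward closed by Lemmas 1 and 3. Hence $\sigma'_x\in R_\omega$.

Suppose now that $\sigma_x\in B(x)$, which rules out the alternative $B(x)=\emptyset$. Write $\sigma=\rho a\rho'$, where $a\in I_x$ is the last letter retained in $\sigma_x$. Since $L_d$ is prefix-closed, $\rho_d\in L_d$.

If $a\in O_d$, then $\rho_da\in L_d$, and (Y1) gives $\sigma_x\in Y$. If $a\in I$, we show that $\rho a\in Y_s$, so that (Y2) gives $\sigma_x\in Y$.

- For the full interface, $\rho'$ is empty and $\rho a\in R_{s,\omega}\subseteq Y_s$.
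- Suppose $s$ has unambiguous refusals. The set $s(\sigma)$ contains a non-failure state, hence so does $s(\rho a)$. Thus $\varphi\notin\mathit{Out}_\Diamond(s(\rho a))$, and $\rho a\in Y_s$.

In every case $\sigma_x\in B(x)\cap Y$, contradicting $x\models C$. ∎

### B.7 Proof of Theorem 4

Let $\Gamma=\{0,1,\langle,\rangle\}$, $O_x=\Gamma$ and $O_d=\{m\}$. There are no inputs. The initial state of $d$ has a mandatory $m$-loop and a mandatory $\tau$ to a state without transitions. Let
$$P=\Gamma^*\,m\,\langle\{0,1\}^*\rangle\,\Gamma^*\,m\,\langle\{0,1\}^*\rangle\,\Gamma^*.$$
Call a bit of a word *selected* if an $m$ precedes it with no $\rangle$ in between. For $n\geq1$, let $K_n\subseteq(\Gamma\cup\{m\})^*$ contain the words outside $P$, and the words whose sequence of selected bits has two different bits at distance $n$.

By guessing the first of these bits and counting selected bits, we obtain a complete NFA for $K_n$ with $O(n)$ states and one initial state. No word of $P$ ends in $m$, so $K_nm^*=K_n$.

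Turn this NFA into $s_n$ by making its $m$-transitions mandatory and all others optional. Add a state $f$ with an optional $m$-loop, reached by an optional $\tau$ from every accepting state. After a $\delta$-free word $\sigma$, the specification allows every output, demands only $m$, and allows $\delta$ iff $\sigma\in K_n$. After that $\delta$, it demands nothing. The demand for $m$ is always met by the initial state of $d$.

For $w\in\Gamma^*$, let $x_w$ be a path of mandatory outputs spelling $w$. By Theorem 2, $x_w$ is a solution iff every word obtained by inserting copies of $m$ into $w$ lies in $K_n$.

For $S\subseteq\{0,1\}^n$, let $u_S$ list the blocks $\langle v\rangle$ with $v\in S$, each once. An insertion that lands in $P$ selects two block occurrences, and lies in $K_n$ iff their contents differ. Hence
$$x_{u_Su_T}\text{ is a solution}\iff S\cap T=\emptyset.\tag{2}$$

Let $q$ be as in the theorem. For $j\in\{0,1\}$, consider the one-state component with loops on all of $\Gamma$, of which only the $j$-loop is mandatory. Both components are solutions, since they are never quiescent. Consequently, for all $w\in\Gamma^*$, we have $q(w)\neq\emptyset$ and $\mathit{Out}_\Box(q(w))\subseteq\{0\}\cap\{1\}=\emptyset$. By (F1), $q$ demands nothing after $w\delta^j$ either. Therefore
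$$x_w\ \mathbf{mioco}\ q\iff q(w\delta)\neq\emptyset.\tag{3}$$

For each $S$ with complement $\bar S$, equations (2) and (3) provide a run of $q$ on $u_Su_{\bar S}\delta$. Let $z_S$ be its state after $u_S$. Suppose $z_S=z_T$ for $S\neq T$, say with $S\not\subseteq T$. Joining the two runs gives a run on $u_Su_{\bar T}\delta$, although $S\cap\bar T\neq\emptyset$. This contradicts (2) and (3). So $q$ has at least $2^{2^n}$ states.

Finally, take $w=u_Su_S$ with $S\neq\emptyset$. The set $q(w)$ is nonempty and closed under $\tau$. It contains no failure state, no may-quiescent state and no state with a mandatory output. Each of its states thus has a mandatory $\tau$-transition within the set, which yields a cycle. ∎

### B.8 Proof of Theorem 5

**Part 1.** Hiding preserves may-quiescence. So the traces of $x\mid c$ are the visible parts of the words in $L(x\parallel c)$.

Let $X$ consist of all $\sigma_x$ such that $\sigma_c\in L(c)$ and the visible part of $\sigma$ is some $\rho\omega$ with $\omega\in\Omega$ and $s(\rho)\neq\emptyset=s(\rho\omega)$. This set is effectively regular. Put $G=\Sigma_x^*\setminus{\uparrow}(X\Sigma_x^*)$, where $\Sigma_x=I_x\cup O_x\cup\{\delta\}$. By Lemma 2 and (F1), a plain $x$ satisfies $x\mid c\ \mathbf{ioco}\ s$ iff $L(x)\subseteq G$.

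Let $V$ be the largest subset of $G$ in which every $\sigma$ has $\sigma a\in V$ for all $a\in I_x$, and $\sigma\omega\in V$ for some $\omega\in O_x\cup\{\delta\}$. It is computed by repeatedly deleting states $[\sigma]$ from a deterministic automaton for $G$. By (F2), every plain solution has $L(x)\subseteq V$. So there is none if $\epsilon\notin V$.

Otherwise, let $x^*$ start in $[\epsilon]$ and have the states $[\sigma]$ for $\sigma\in V$. It has a transition to $[\sigma\alpha]$ for each action $\alpha$ with $\sigma\alpha\in V$. If $\sigma\delta\in V$, add a $\tau$ from $[\sigma]$ to a new state with inputs only, where $a$ leads to $[\sigma\delta a]$. Make all transitions mandatory. Then $x^*$ is plain, and only the new states are quiescent. Each of its traces lies below a word of $V$, so $L(x^*)\subseteq G$.

Conversely, in a trace of a plain solution $x$, no output directly follows a $\delta$. Collapsing repetitions of $\delta$ gives a word of $L(x)$ whose prefixes all lie in $V$, and $x^*$ can follow it. By (F1), $L(x)\subseteq L(x^*)$.

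The plain solutions are therefore exactly the plain $x$ with $L(x)\subseteq L(x^*)$. As $x^*$ accepts every input, this inclusion is equivalent to $x\ \mathbf{ioco}\ x^*$.

**Part 2.** Here and in Part 3, $s$ has no inputs, and unmentioned inputs of components are loops. The platform has a state $t$ looping on the output *end*, and a state $t_{\mathrm{ok}}$ looping on *end* and *ok*.

Let $c$ move from its initial state to $t_{\mathrm{ok}}$ on the hidden inputs $1,2$, and to $t$ on $3$. Let $s$ have mandatory outputs *end* and *ok*, both leading to a state with optional loops on them. For nonempty $J\subseteq\{1,2,3\}$, let $x_J$ have a mandatory output for each element of $J$, after which it stops.

Then $x_J\mid c$ conforms to $s$ iff $J$ meets $\{1,2\}$. Suppose that $q$ accepts $x_{\{1,3\}}$ and $x_{\{2,3\}}$. Initially, it can demand only the output $3$. After that output, $x_{\{3\}}$ behaves like $x_{\{1,3\}}$. So $q$ also accepts $x_{\{3\}}$, which is not a solution.

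**Part 3.** We use Kleene's theorem that no decidable set separates the indices $e$ on which the $e$-th partial computable function returns $0$ from those on which it returns $1$. Fix a deterministic Turing machine with a one-way infinite tape that accepts the former and rejects the latter.

Encode configurations as words over a fixed alphabet $\Gamma$, padded with blanks $\sqcup$ and terminated by a single marker $\dashv$. Let $\mathit{Init}_e$ contain all padded initial configurations for $e$, and let $\mathit{Rej}$ contain the rejecting configurations. Let $\mathit{Step}$ relate a configuration to its successor of the same length, if there is one. These sets are regular, the last over $\Gamma\times\Gamma$.

Let $\mathit{Reach}_e$ be the closure of $\mathit{Init}_e$ under $\mathit{Step}$. If $e$ is rejected, it meets $\mathit{Rej}$. If $e$ is accepted, it avoids $\mathit{Rej}$ and is a finite union of sets $v\,{\sqcup}^*{\dashv}$, hence regular.

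*The instance.* The initial state of $s$ has mandatory loops on all of $\Gamma$. An optional *end* leads to a second state with mandatory loops on *end* and *ok*. For words of equal length, put
$$E_1=\{(w,v)\mid w=v\text{ or }(w,v)\in\mathit{Step}\text{ or }v\in\mathit{Init}_e\},\qquad E_2=\{(v,v)\mid v\notin\mathit{Rej}\}.$$
The platform $c$ runs deterministic automata for $E_1$ and $E_2$ in rounds of three steps.

1. It sends a hidden request $r$ to $x$.
2. It receives from $x$ a hidden copy of some $a\in\Gamma$.
3. It visibly outputs any $b\in\Gamma$ and feeds $(a,b)$ to both automata.

Before a round, it may instead output *end* if the pair of words read so far is in $E_1$. It then moves to $t_{\mathrm{ok}}$ if that pair is in $E_2$, and to $t$ otherwise. With all transitions mandatory, $c$ is plain, $\tau$-free and deterministic. The actions of $x$ are the input $r$ and the hidden copies of $\Gamma$.

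*If there is a solution $x$, then $e$ is not rejected.* Let $W$ be the set of words of answers received in completed rounds, over all runs of $x\parallel c$. The visible letters are not shared with $x$, and they do not affect which steps of a round are enabled. So, for all $w\in W$ and $v\in\Gamma^{|w|}$, some run completes its rounds with answers $w$ and visible trace $v$.

By Clause 2 and induction, every $v\in\Gamma^*$ is a trace of $x\mid c$. Thus $W$ contains words of every length.

Let $w\in W$ and $(w,v)\in E_1$. Then $v\cdot\mathit{end}$ is a trace, after which Clause 2 demands *ok*. Some run with this trace reaches $t_{\mathrm{ok}}$, so $v\in W\setminus\mathit{Rej}$. The three alternatives in $E_1$ now show that $W$ avoids $\mathit{Rej}$, is closed under $\mathit{Step}$, and contains $\mathit{Init}_e$. Hence $\mathit{Reach}_e$ avoids $\mathit{Rej}$.

*If $e$ is accepted, there is a plain solution.* Let $W$ be the set of prefixes of $\mathit{Reach}_e\cdot{\dashv}^*$. It is regular, and each of its words has a proper extension in it. The configurations in $W$ are exactly those of $\mathit{Reach}_e$. Therefore $w\in W$ and $(w,v)\in E_1$ imply $v\in W\setminus\mathit{Rej}$.

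Let $x$ track its answers $w$ with a deterministic automaton for $W$. After each request, it offers, as mandatory outputs, the copies of all $a$ with $wa\in W$. It sends one of them and waits for the next request.

Then $x\mid c$ is convergent and never quiescent, and $s$ allows all its traces. After each $v\in\Gamma^*$, it can reach the third step of a round, where all letters of $\Gamma$ are mandatory. If $v\cdot\mathit{end}$ is a trace, then $v\in W\setminus\mathit{Rej}$. The run with answers $v$ then reaches $t_{\mathrm{ok}}$, which meets all later demands. Thus $x\mid c\ \mathbf{mioco}\ s$.

In either version of the problem, the solvable instances separate the accepted from the rejected indices. Solvability is therefore undecidable. ∎
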